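# Attaining the Oracle Wiener Error Without Knowing Either Spectrum: Deconvolution of Sparse Deterministic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a deterministic signal from one noisy record of $N$ samples at the output of a known filter with nonvanishing frequency response. The usual benchmark is an oracle Wiener filter, which knows the spectra of both the signal and the noise. We show that for sparse signals its Mean Squared Error (MSE) is attainable without knowing either spectrum. Suppose the Fourier coefficients of the noise are independent and symmetric, with arbitrary unknown variances, and the signal has at most $\delta N$ nonzero samples at unknown positions. If $\delta\log^4N\to0$, a single estimator attains at most $1+o(1)$ times the oracle MSE, plus a polynomially small fraction of the inverse filter's MSE. A version holds for stationary Gaussian noise without the circular approximation, when $\delta\log^6N\to0$, the signal lies away from the ends of the record, and the oracle uses a local upper envelope of the noise spectrum. For a known support, $\delta\log N\to0$ suffices. Conversely, for an equispaced support no bounded ratio is possible when $\delta\log N\to\infty$. The main estimator is not known to be efficiently computable. For a known support with $\delta\log^3N$ small, we give an iteration of convex programs that loses only a logarithmic factor.

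## I. Introduction

A deconvolution method must decide, frequency by frequency, how far the measurements can be trusted. Wiener's solution bases this decision on the spectra of the signal and of the noise. In practice, often neither is available.

For a deterministic signal, the best fixed filter depends on the signal's own Fourier magnitudes. Weiss and Nadler [1] proposed imitating this oracle by an estimator that substitutes its own output for the signal. Their "Self-Wiener" filter, later generalized in [2], approaches the oracle at frequencies with a high Signal-to-Noise Ratio (SNR). It requires the noise spectrum to be known, measured from separate noise-only data, or flat.

The oracle inequalities in the statistical literature have similar requirements. With known Gaussian noise variances, thresholding matches the oracle within a factor of order $\log N$, and this order is unavoidable over all signals [3], [4]. A leading constant of one is possible against restricted families of filters [5], or when the oracle's bias dominates its variance [6]. Adaptive filters imitate certain time-invariant oracles in white noise [7]. Fourier–wavelet methods combine spectral shrinkage with sparsity, given the noise model [8], [9], and sparse deconvolution can adapt to one unknown noise level [10].

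Much less is known when every observation has its own unknown variance. This problem has been studied for a common mean [11], [12] and for linear regression [13]. To our knowledge, those results do not compare with an oracle that depends on both the signal and the noise at each coordinate.

In this work the noise spectrum is entirely unknown. It need not be smooth or have a bounded dynamic range, and each variance is seen through a single observation, mixed with the signal. Let $\delta$ be the *duty cycle*, an upper bound on the fraction of nonzero signal samples. Up to polynomially small remainders, we prove the following.

1. For noise with independent symmetric Fourier coefficients, the oracle MSE is attained with leading constant one when $\delta\log^4N\to0$, even if the support is unknown. For a known support, $\delta\log N\to0$ suffices (Theorem 1 and Corollary 1).
2. For linear convolution in stationary Gaussian noise, the same holds when $\delta\log^6N\to0$ and the input and noiseless output lie in the middle half of the record. Here the oracle's noise spectrum is replaced by its maximum over $O(\log N)$ neighboring bins (Theorem 2).
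3. For an equispaced support of size $L=\delta N\ge16$, the worst-case ratio to the oracle is at least $(L^{\delta/4}-1)/16$. Hence the scale $1/\log N$ is sharp for known supports (Theorem 3).
4. In the noise model of item 1, with a known support and $\delta\log^3N$ small, a self-consistent iteration comes within $O(\log N)$ of the oracle by solving $O(\log^2N)$ convex quadratic programs (Theorem 4).

The estimator applies the principle of [1] to both spectra. A candidate signal supplies the signal spectrum, and its residual supplies the noise spectrum. A test then penalizes residuals that still contain signal. Testing residuals through sign symmetry appears in sign-perturbed sums [14] and in the balance tests of [11]. Our test clips the residual at a level set by the test signal itself, so it needs no noise scale. Its uniform control adapts the chaining arguments of [15], [16].

Section II states the model and Section III the benchmark. Section IV presents the estimator and its guarantees, and Section V analyzes its MSE. Section VI gives the iterative algorithm, and Section VII concludes.

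## II. Problem Formulation

### A. Measurements and Noise

Signals are real vectors of length $N\ge3$. Capital letters denote their unitary Discrete Fourier Transforms (DFTs), indexed by $k\in\mathbb Z_N$. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes absolute constants that may change between occurrences. Except in Theorem 2, we use the circular model of [1],

$$Y_k=H_kX_k+V_k,\tag{1}$$

where $H_k\neq0$ is the known frequency response of a real filter $h$. The Least-Squares (LS) estimate $z$ is given by

$$Z_k\triangleq Y_k/H_k=X_k+W_k,\qquad \sigma_k^2\triangleq\mathbb E|W_k|^2<\infty .$$

Its MSE is $\mathrm{MSE}_{\rm LS}=\sum_k\sigma_k^2$. The estimator knows neither the $\sigma_k$ nor the noise distribution.

We call $w$ **$M$-symmetric**, with $1\le M\le N$, if two conditions hold:

- Each $W_k$ has the same law as $-W_k$.
- The indices $0\le k\le N/2$ can be split into $M$ classes, within each of which the $W_k$ are independent.

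The remaining coefficients are fixed by conjugate symmetry, and we assign $-k$ to the class of $k$. Zero-mean circularly stationary Gaussian noise with any spectrum is 1-symmetric. Larger $M$ will be used to remove the circular approximation.

### B. Signal Models

Fix $q\ge1$, which controls the size of the remainders. We consider two signal sets $\mathcal M$, each with a logarithmic factor $\Lambda$.

- **(S) Unknown support.** $\mathcal M$ consists of the signals with at most $L\ge1$ nonzero coefficients in a given real orthonormal basis $\{\psi_j\}$. Here $\Lambda\triangleq q\log^4N$.
- **(K) Known support.** $\mathcal M$ consists of the signals supported on a given set of $L\ge1$ time indices. Here $\{\psi_j\}$ is the standard basis and $\Lambda\triangleq q\log N$.

Let $\delta\triangleq L/N$, and let $\mu_k\triangleq\max_j|\Psi_{j,k}|^2$ be the squared local coherence [17]. Always $\mu_k\ge1/N$, with equality for the standard basis.

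## III. The Oracle Wiener Benchmark

Among gains that do not depend on the noise realization, the MSE is minimized by multiplying $Z_k$ by $|X_k|^2/(|X_k|^2+\sigma_k^2)$ [1]. The resulting error is

$$\mathrm{MMSE}(x)\triangleq\sum_k\frac{|X_k|^2\sigma_k^2}{|X_k|^2+\sigma_k^2}\le\sum_k\min\{|X_k|^2,\sigma_k^2\},\tag{2}$$

with $0/0=0$. For any $\eta>0$, considering the cases $|X_k|^2\le\eta\sigma_k^2$ and $|X_k|^2>\eta\sigma_k^2$ separately gives

$$\sum_k\min\{|X_k|^2,\eta\sigma_k^2\}\le(1+\eta)\,\mathrm{MMSE}(x).\tag{3}$$

It therefore suffices to attain the left side of (3) with a small $\eta$.

## IV. Filtering with Two Unknown Spectra

### A. The Proposed Estimator

Fix $0<\varepsilon\le1$ and a sufficiently large absolute constant $C_0\ge200$. Set

$$\eta_k\triangleq\frac{C_0M^2L\mu_k\Lambda}{\varepsilon^2},\quad a_k\triangleq\frac{\sqrt{\eta_k}}{10},\quad \theta\triangleq\frac{\varepsilon}{2000},\quad \mathcal K\triangleq\{k:\eta_k\le1\}.\tag{4}$$

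A candidate $u\in\mathcal M$ predicts its own error through

$$Q(u)\triangleq\sum_{k\in\mathcal K}\min\{|U_k|^2,\eta_k|Z_k-U_k|^2\}+\sum_{k\notin\mathcal K}|Z_k-U_k|^2 .$$

Minimizing $Q$ alone is useless: when $\mathcal K=\mathbb Z_N$, the candidate $u=0$ declares everything to be noise and predicts zero error. We therefore also test the residual. Let $\Pi_\tau$ be the projection of $\mathbb C$ onto the disc of radius $\tau$ centered at zero, and define

$$T(b,r)\triangleq\sum_{k\in\mathcal K}\Re\big\{B_k^*\,\Pi_{|B_k|/a_k}(R_k)\big\},\qquad
\Gamma(r)\triangleq\sup_{b\in\mathcal M-\mathcal M}\big[T(b,r)-2\theta\|b\|^2\big].$$

Choose, measurably in $z$,

$$\widehat u\in\arg\min_{u\in\mathcal M}F(u),\qquad F(u)\triangleq Q(u)+\Gamma(z-u)/\theta .$$

Lemma 1 shows that a minimizer exists. The final estimate thresholds $\widehat u$ against its own residual:

$$\boxed{\;\widehat X_k\triangleq\begin{cases}\widehat U_k\cdot\mathbb 1\{4|\widehat U_k|^2>\eta_k|Z_k-\widehat U_k|^2\},&k\in\mathcal K,\\ Z_k,&k\notin\mathcal K.\end{cases}\;}\tag{5}$$

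No noise variance appears in this construction.

### B. Main Results

The first theorem allows an arbitrary perturbation $e$, which is zero in model (1).

**Theorem 1.** *Consider model (S) or (K). Let $z=x+w+e$, where $x\in\mathbb R^N$ is deterministic, $w$ is $M$-symmetric, and $e$ is any random vector. Then (5) satisfies*

$$\mathbb E\|\widehat x-x\|^2\le(1+\varepsilon)\mathcal R(x)+\frac C\varepsilon\Big(\operatorname{dist}^2(x,\mathcal M)+\mathbb E\|e\|^2+N^{-q}\,\mathbb E\|w\|^2\Big),\tag{6}$$

*where*

$$\mathcal R(x)\triangleq\sum_{k\in\mathcal K}\min\{|X_k|^2,\eta_k\sigma_k^2\}+\sum_{k\notin\mathcal K}\sigma_k^2 .$$

The proof is given in Section V.

**Corollary 1.** *In model (1), let the noise be 1-symmetric and let $x\in\mathcal M$, with the standard basis. If $\varepsilon\triangleq(C_0\delta\Lambda)^{1/3}\le1$, then*

$$\mathbb E\|\widehat x-x\|^2\le(1+3\varepsilon)\,\mathrm{MMSE}(x)+CN^{1-q}\,\mathrm{MSE}_{\rm LS}.\tag{7}$$

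*Proof.* Here $\eta_k=\varepsilon$ for all $k$, so $\mathcal K=\mathbb Z_N$. Combine (3) and (6), using $(1+\varepsilon)^2\le1+3\varepsilon$ and $1/\varepsilon\le N$. ∎

The bound is uniform over signals, filters and noise laws. Only an upper bound on the support size is needed. For example, $L=\lfloor N/\log^5N\rfloor$ and $q=3$ give, for large $N$, one estimator with nothing left to tune. Its leading constant tends to one for all signals with at most $L$ nonzero samples.

On a finite record, the DFT coefficients of stationary noise are generally dependent. The next theorem, proved in Appendix B, covers this case.

**Theorem 2.** *Observe $y[n]=(h*x)[n]+v[n]$ for $0\le n<N$, where $*$ is linear convolution and $h$ has finite length, with $H_k\ne0$ for all $k$. Let $v$ be zero-mean stationary Gaussian noise with variance $P_v$ and arbitrary unknown spectral density $S_v$. Suppose $x$ has at most $L$ nonzero samples, and that $x$ and $h*x$ vanish outside $[N/4,3N/4]$. Put*

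$$m\triangleq\lceil q\log N\rceil,\qquad M\triangleq44m+1,\qquad\varepsilon\triangleq(C_0M^2\delta q\log^4N)^{1/3},$$

*and assume $\varepsilon\le1$. There is a taper, depending only on $N$ and $q$, such that (5) applied to the tapered record satisfies*

$$\mathbb E\|\widehat x-x\|^2\le(1+3\varepsilon)\,\overline{\mathrm{MMSE}}(x)+CN^{2-q}P_v\sum_k|H_k|^{-2}.$$

*Here $\overline{\mathrm{MMSE}}$ is (2) with $\sigma_k^2=\overline S_k/|H_k|^2$, and $\overline S_k$ is the supremum of $S_v$ within $22m$ bins of the frequency $2\pi k/N$. A term with $\overline S_k=\infty$ is read as $|X_k|^2$.*

For fixed $q$, the condition for $\varepsilon\to0$ is $\delta\log^6N\to0$. If $\log S_v$ varies by $o(1)$ uniformly over these neighborhoods, the envelope changes the benchmark only by a factor $1+o(1)$.

### C. Comparison to the Oracle and Fundamental Limits

The estimator can do much better than the oracle, which is optimal only among fixed gains. In the setting of Corollary 1, take $\varepsilon=1$ instead, and suppose every nonzero $X_k$ has $|X_k|\ge\sigma_k$. The leading term of (6) is then at most $4C_0\delta\Lambda\cdot\mathrm{MMSE}(x)$.

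Theorem 1 also covers wavelet sparsity. At frequency $k\in\mathcal K$ it discounts the noise variance by $L\mu_k$, up to logarithms. This is the kind of gain sought by Fourier–wavelet methods with a known noise model [8].

A restriction on the duty cycle is necessary, as proved in Appendix C.

**Theorem 3.** *Let $L\ge16$ divide $N$, and let $\mathcal M$ consist of the signals supported on the multiples of $N/L$. Let $A,\eta>0$. Suppose an estimator in model (1) satisfies*

$$\mathbb E\|\widehat x-x\|^2\le A\sum_k\min\{|X_k|^2,\eta\sigma_k^2\}+\frac{\mathrm{MSE}_{\rm LS}}{20N}\tag{8}$$

*for every $x\in\mathcal M$ and every zero-mean circularly stationary Gaussian noise. Then*

$$A\eta\ \ge\ \frac{L^{\delta/4}-1}{16}\ \ge\ \frac{\delta\log L}{64}.$$

By (2), the case $\eta=1$ gives a lower bound on the ratio to the oracle. For $q=3$ and large $N$, the remainder in (7) is smaller than that in (8). Thus, over known supports, a ratio of $1+o(1)$ is attainable when $\delta\log N\to0$, and no bounded ratio is attainable in general when $\delta\log N\to\infty$. The order $\delta\log N$ of the noise discount in model (K) is also optimal when $\log L\asymp\log N$.

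At a fixed duty cycle, Theorem 3 shows that the ratio grows as a power of $N$. With a known Gaussian noise spectrum it is only $O(\log N)$ [3], [4].

## V. MSE Analysis

### A. A Deterministic Error Bound

Projections onto convex sets are monotone and 1-Lipschitz. Hence

$$T(-b,r)=-T(b,r),\qquad T(b,0)=0,\qquad |T(b,r)-T(b,r')|\le\|b\|\,\|r-r'\|.\tag{9}$$

In particular $\Gamma\ge0$, and the supremum defining $\Gamma(r)$ may be restricted to $\|b\|\le\|r\|/(2\theta)$. It follows that $\Gamma$ and $F$ are finite and continuous.

**Lemma 1.** *For every $z$, the function $F$ attains its minimum on $\mathcal M$, and every $x^0\in\mathcal M$ satisfies*

$$\|\widehat x-x^0\|^2\le(1+544\theta)\,Q(x^0)+544\,\Gamma(z-x^0).$$

*Proof.* For $u\in\mathcal M$, let $b=x^0-u$ and $r=z-x^0$, so that $z-u=r+b$. Define

$$\mathcal E\triangleq\{k\in\mathcal K:|B_k|\ge2a_k|R_k|\}.$$

*Step 1: frequencies in $\mathcal E$.* By monotonicity, every summand of $T(b,r+b)-T(b,r)$ is nonnegative. For $k\in\mathcal E$ we have $a_k\le1/10$, so $|R_k|+|B_k|\le|B_k|/a_k$. Neither argument is clipped, and the summand equals $|B_k|^2$. Therefore

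$$\sum_{k\in\mathcal E}|B_k|^2\le T(b,r+b)+T(-b,r)\le\Gamma(z-u)+\Gamma(z-x^0)+4\theta\|b\|^2.\tag{10}$$

*Step 2: the other frequencies.* For $k\in\mathcal K\setminus\mathcal E$,

$$|B_k|<2a_k|R_k|,\qquad 0.8|R_k|\le|R_k+B_k|\le1.2|R_k|.\tag{11}$$

So $|B_k|$ is bounded by both $\sqrt{\eta_k}|R_k|$ and $\sqrt{\eta_k}|R_k+B_k|$. It is also bounded by $|U_k|+|X^0_k|$. Consequently,

$$|B_k|\le\min\{|U_k|,\sqrt{\eta_k}|R_k+B_k|\}+\min\{|X^0_k|,\sqrt{\eta_k}|R_k|\}.$$

For $k\notin\mathcal K$, use $|B_k|\le|R_k+B_k|+|R_k|$. Squaring and summing gives $\sum_{k\notin\mathcal E}|B_k|^2\le2Q(u)+2Q(x^0)$. Adding (10) and using $\theta\le1/8$,

$$\|b\|^2\le4F(u)+4F(x^0).$$

Thus $F$ has bounded sublevel sets on the closed set $\mathcal M$, and attains its minimum. From now on let $u=\widehat u$. Since $F(\widehat u)\le F(x^0)$, we have $\|b\|^2\le8F(x^0)$, and (10) yields

$$\sum_{k\in\mathcal E}|B_k|^2\le34\,\theta F(x^0).\tag{12}$$

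*Step 3: thresholding.* A frequency $k\in\mathcal K$ is retained exactly when $|U_k|>5a_k|R_k+B_k|$.

First let $k\in\mathcal K\setminus\mathcal E$. If $k$ is retained, (11) gives $|U_k|>4a_k|R_k|$. Then $|X_k^0|>2a_k|R_k|>|B_k|$, and the error is $|B_k|$. If $k$ is discarded, the error is $|X_k^0|\le|U_k|+|B_k|\le8a_k|R_k|$. In both cases,

$$|\widehat X_k-X_k^0|^2\le\min\{|X_k^0|^2,\eta_k|R_k|^2\}.$$

Next let $k\in\mathcal E$. The error is either $|B_k|$ or $|X_k^0|\le|B_k|+5a_k(|R_k|+|B_k|)\le4|B_k|$.

Finally, for $k\notin\mathcal K$ the error is $|R_k|$. Summing over all frequencies,

$$\|\widehat x-x^0\|^2\le Q(x^0)+16\sum_{k\in\mathcal E}|B_k|^2,$$

and (12) completes the proof. ∎

### B. From the Deterministic Bound to the MSE

The next lemma, proved in Appendix A, shows that the true noise incurs almost no penalty, whatever its spectrum.

**Lemma 2.** *If $C_0$ is sufficiently large and $w$ is $M$-symmetric, then*

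$$\mathbb E\sup_{b\in\mathcal M-\mathcal M}\big[T(b,w)-\theta\|b\|^2\big]\le\frac{N^{-q}}{4\theta}\,\mathbb E\|w\|^2 .$$

*Proof of Theorem 1.* Let $x^0$ be a nearest point to $x$ in $\mathcal M$, and put $\Delta=\|x-x^0\|+\|e\|$. By (9), $T(b,z-x^0)\le T(b,w)+\Delta\|b\|$. Since $\Delta\|b\|-\theta\|b\|^2\le\Delta^2/(4\theta)$, Lemma 2 gives

$$\mathbb E\,\Gamma(z-x^0)\le\frac{N^{-q}\,\mathbb E\|w\|^2+\mathbb E\Delta^2}{4\theta}.\tag{13}$$

Define

$$Q_*\triangleq\sum_{k\in\mathcal K}\min\{|X_k|^2,\eta_k|W_k|^2\}+\sum_{k\notin\mathcal K}|W_k|^2 .$$

Concavity of the minimum gives $\mathbb EQ_*\le\mathcal R(x)$. Since $\eta_k\le1$ on $\mathcal K$, the square root of each summand of $Q(x^0)$ exceeds that of $Q_*$ by at most $|X_k-X_k^0|+|E_k|$. Hence $\sqrt{Q(x^0)}\le\sqrt{Q_*}+\Delta$. Also $\|\widehat x-x\|\le\|\widehat x-x^0\|+\Delta$.

Square both inequalities using $(s+t)^2\le(1+\varepsilon/5)s^2+6t^2/\varepsilon$, and apply Lemma 1:

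$$\|\widehat x-x\|^2\le(1+\varepsilon/5)^2(1+0.272\,\varepsilon)\,Q_*+C\,\Gamma(z-x^0)+C\Delta^2/\varepsilon .$$

The coefficient of $Q_*$ is at most $1+\varepsilon$. Taking expectations and using (13) gives (6). ∎

## VI. An Iterative Algorithm for a Known Support

Computing (5) requires a nonconvex search. In model (K), a fixed-point iteration gives a slightly weaker guarantee using only convex programs.

In this section and Appendix D, vectors are expressed in the real orthonormal basis of sines and cosines, and $\|\cdot\|_\infty$ refers to these coordinates. Let $P$ be the orthogonal projector onto $\mathcal M$. Set

$$J\triangleq\lceil q\log_2N\rceil,\qquad\gamma\triangleq\sqrt{8(q+4)\delta\log N},\qquad\eta\triangleq\big(256(J+1)\gamma\big)^2 .$$

For $j\in\mathbb Z$, define the amplitude layer $\varphi_j\triangleq\Pi_{2^{j+1}}-\Pi_{2^j}$, applied coordinatewise, and the polytope

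$$\mathcal C_j\triangleq\{c\in\mathcal M:\|c\|_\infty\le\gamma2^j\}.$$

If $z=Pz$, return $z$ at every iteration. Otherwise let $j_1$ be the smallest integer with $2^{j_1}\ge2\|z-Pz\|_\infty$. Starting from $x^{(0)}=Pz$, iterate

$$u_i=x^{(t)}_i\cdot\mathbb 1\big\{4|x_i^{(t)}|^2>\eta|z_i-x_i^{(t)}|^2\big\},\qquad
x^{(t+1)}=Pz-\sum_{j=j_1-J}^{j_1-1}\operatorname{proj}_{\mathcal C_j}\big(\varphi_j(z-u)\big).\tag{14}$$

The first step thresholds the estimate against its own residual. The second uses the new residual to estimate, layer by layer, the noise remaining in $Pz$.

**Theorem 4.** *In models (1) and (K), let $x\in\mathcal M$ and let the noise be 1-symmetric. If $\eta\le1$, then for every $t\ge0$,*

$$\mathbb E\|x^{(t)}-x\|^2\le2(J+1)\sum_k\min\{|X_k|^2,\eta\sigma_k^2\}+\big(2^{-t}+CN^{1-q}\big)\mathrm{MSE}_{\rm LS}.$$

The proof appears in Appendix D. Here $\eta=O(q^3\delta\log^3N)$, and by (3) the leading term is at most $4(J+1)\mathrm{MMSE}(x)$. Running $J$ iterations requires $J^2$ convex quadratic programs, each with $L$ variables and $2N$ linear constraints.

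## VII. Conclusion

For signals of small duty cycle in noise with independent symmetric Fourier coefficients, one record suffices to attain the oracle Wiener error with neither spectrum known. The result extends to stationary Gaussian noise under the conditions of Theorem 2. For known supports, the worst-case transition occurs at a duty cycle of order $1/\log N$.

The constants in our bounds are large, so the results establish what is attainable and do not predict performance on short records. Two questions remain open for unknown supports. One is the exact transition between duty cycles $1/\log^4N$ and $1/\log N$. The other is whether the guarantee can be achieved in polynomial time.

## Appendix A: Proof of Lemma 2

A centered process $\xi$ is *sub-Gaussian for $d$* if $\mathbb Ee^{\lambda(\xi(b)-\xi(b'))}\le e^{\lambda^2d(b,b')^2/2}$ for all $\lambda,b,b'$. We use three known facts.

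**(F1)** For such a process and a metric $d$, $\mathbb E\sup\xi\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number at radius $t$. This is Dudley's inequality [18, Ch. 13].

**(F2)** Let $s$ have independent uniform signs, and let $\mathcal A$ be a set of vectors of norm at most $\rho$. With probability at least $1-e^{-t}$, the quantity $\sup_{f\in\mathcal A}\langle f,s\rangle$ exceeds its mean by at most $C\rho\sqrt t$ [18, Thm. 6.10].

**(F3)** Let $\ell_1,\dots,\ell_N$ be linear functionals on a finite-dimensional complex Hilbert space, with $\sum_k|\ell_k(b)|^2\le\|b\|^2$. Let $\xi$ be a process on the unit ball, with $\xi(0)=0$, that is sub-Gaussian for the quasi-metric

$$\Big(\sum_k|\ell_k(b-b')|^2\big(|\ell_k(b)|^2+|\ell_k(b')|^2\big)\Big)^{1/2}.$$

Then $\mathbb E\sup|\xi|\le C\sqrt{\log N}\max_k\|\ell_k\|$. This is established in [16, Sec. 1.3]. Theorem 1 there is stated for a quadratic process, and its proof uses only this increment condition. We need (F3) only for model (K).

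*Step 1: reduction to finitely many processes.* Assume $\mathcal K\neq\emptyset$, since otherwise $T=0$. Let $\mathcal S$ be the set of unit vectors in $\mathcal M-\mathcal M$, and define

$$\|b\|_*\triangleq\max_{k\in\mathcal K}\frac{|B_k|}{a_k},\qquad\beta^2\triangleq\frac{2L\mu_k}{a_k^2}=\frac{200\,\varepsilon^2}{C_0M^2\Lambda}.$$

Then $N^{-1/2}\le\beta\le1$, where the lower bound follows by taking $k\in\mathcal K$. Each basis vector has $\|\psi_j\|_*\le\beta/\sqrt{2L}$. Therefore $\|b\|_*\le\beta\|b\|$ for every $2L$-sparse $b$.

Let $I$ be the intersection of $\mathcal K$ with one of the $M$ classes, and let $T_I$ be the corresponding part of $T$. Multiplying the $W_k$, $k\in I$, by uniform signs $s_k=s_{-k}$, independent across conjugate pairs, preserves their joint law. Condition on $W$, and put $\phi_k=W_k/|W_k|$, with $\phi_k=0$ if $W_k=0$. For $c\in[0,1]^I$, define

$$\xi_c(b)\triangleq\sum_{k\in I}s_kf_k(B_k),\qquad f_k(B)\triangleq\Re\{B^*\phi_k\}\min\{|B|/a_k,\,c_k\}.$$

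For $b\in\mathcal S$ and $\tau>0$, the bound $\|b\|_*\le1$ shows that the sign-randomized statistic at $\tau b$ equals $\tau^2\xi_{c(\tau)}(b)$, where $c_k(\tau)=\min\{|W_k|/\tau,1\}$.

Round each $c_k(\tau)$ down to a multiple of $1/N$. By the Cauchy–Schwarz inequality, this changes $\xi_{c(\tau)}(b)$ by at most $N^{-1/2}\le\beta$. Each coordinate is monotone in $\tau$, so at most $N^2+1$ rounded vectors occur.

*Step 2: the expected supremum.* Fix $c$. We have

$$|f_k(B)-f_k(B')|\le|B-B'|\,(|B|+|B'|)/a_k .$$

Each sign multiplies at most two terms. By Hoeffding's lemma, $\xi_c$ is sub-Gaussian on the unit ball for

$$2\Big(\sum_{k\in I}a_k^{-2}|B_k-B'_k|^2\big(|B_k|^2+|B'_k|^2\big)\Big)^{1/2}\le2\sqrt2\,\|b-b'\|_* .\tag{15}$$

In model (K), all $a_k$ are equal, and $b\mapsto B_k$ has norm at most $\sqrt\delta$ on the complex span of $\mathcal M$. Fact (F3) gives $\mathbb E\sup_{\mathcal S}\xi_c\le C\beta\sqrt{\log N}$.

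In model (S), we follow [15]. For $0<t\le2$, the covering numbers of $\mathcal S$ in $\|\cdot\|_*$ satisfy

$$\log\mathcal N(\beta t)\le C\min\{L\log(3N/t),\ t^{-2}\log^2N\}.\tag{16}$$

For the first bound, take a Euclidean $t$-net on each of the at most $N^{2L}$ supports.

For the second, note that the coefficients of $b\in\mathcal S$ have $\ell_1$ norm at most $\sqrt{2L}$. Thus $b$ is the mean of a random vector with values in $\{0,\pm\sqrt{2L}\psi_j\}$, all of which have $\|\cdot\|_*\le\beta$. By Hoeffding's inequality and a union bound over frequencies, some average of $n$ such values is within $C\beta\sqrt{(\log N)/n}$ of $b$. There are at most $(2N+1)^n$ averages, and $n=\lceil Ct^{-2}\log N\rceil$ gives (16).

Now apply (F1) and (15), using the first bound in (16) for $t<1/N$ and the second otherwise. This gives $\mathbb E\sup_{\mathcal S}\xi_c\le C\beta\log^2N$. In both models, the expectation is at most $C\beta\sqrt\Lambda$.

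*Step 3: deviations.* For $b\in\mathcal S$, we have $\sum_kf_k(B_k)^2\le\sum_{k\in I}|B_k|^4/a_k^2\le\beta^2$. Apply (F2) with $t=(q+4)\log N$, and take a union bound over the rounded vectors. With conditional probability at least $1-N^{-q-1}$,

$$\sup_{\tau>0,\ b\in\mathcal S}\xi_{c(\tau)}(b)\le C\beta\sqrt\Lambda\le\theta/M,$$

where the last inequality holds for large $C_0$.

On this event, the supremum over $b$ of the sign-randomized $T_I$ minus $\theta\|b\|^2/M$ is zero. Off the event, (9) bounds it by $M\sum_{k\in I}|W_k|^2/(4\theta)$, which does not depend on the signs. Hence

$$\mathbb E\sup_b\Big[T_I(b,w)-\frac\theta M\|b\|^2\Big]\le\frac{MN^{-q-1}}{4\theta}\sum_{k\in I}\sigma_k^2 .$$

Summing over the classes and using $M\le N$ proves the lemma. ∎

## Appendix B: Proof of Theorem 2

The assumption $\varepsilon\le1$ implies $M^2\le N$. Put $\ell=\lfloor N/(16m)\rfloor$. Let the taper $g$ be the indicator of the integers in $[N/8,7N/8]$, convolved $m$ times with the uniform distribution on $\{-\ell,\dots,\ell\}$. Then $0\le g\le1$, $g=1$ on $[N/4,3N/4]$, and $g$ is supported inside the record.

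Let $\Omega=44\pi m/N$, and let $\widehat g(\omega)=\sum_ng[n]e^{-\jmath\omega n}$. Since $2\ell+1\ge N/(16m)$,

$$|\widehat g(\omega)|\le N\Big(\frac{\pi}{(2\ell+1)|\omega|}\Big)^m\le N\Big(\frac{16}{44}\Big)^m\le Ne^{-m},\qquad\Omega\le|\omega|\le\pi .\tag{17}$$

The support assumptions give $gy=h*x+gv$, and the DFT of $h*x$ is exactly $H_kX_k$. Write $v[n]=\int e^{\jmath\omega n}d\zeta(\omega)$ for the spectral representation of the noise, and let $\omega_k=2\pi k/N$. The DFT of $gv$ is

$$V_k=N^{-1/2}\int\widehat g(\omega_k-\omega)\,d\zeta(\omega).$$

Let $V_k^0$ be the same integral restricted to the arc $\mathcal O_k$ of radius $\Omega$ around $\omega_k$. Define real vectors $w$ and $e$ by $W_k=V_k^0/H_k$ and $E_k=(V_k-V_k^0)/H_k$. Then $z=x+w+e$.

If $0\le k<k'\le N/2$ and $k'-k>44m$, the symmetric sets $\mathcal O_k\cup-\mathcal O_k$ and $\mathcal O_{k'}\cup-\mathcal O_{k'}$ are disjoint. Gaussian spectral integrals over disjoint symmetric sets are jointly independent. The residue classes modulo $M$ therefore make $w$ $M$-symmetric.

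Parseval's identity, the bound $|\widehat g|\le N$, and (17) give, respectively,

$$\mathbb E|V_k^0|^2\le\overline S_k,\qquad\mathbb E|V_k^0|^2\le NP_v,\qquad\mathbb E|V_k-V_k^0|^2\le N^{1-2q}P_v .$$

Apply Theorem 1 in model (S) with the standard basis, where $\eta_k=\varepsilon$. The first bound and (3) give the leading term. The other two, together with $1/\varepsilon\le N$, give the remainder. ∎

## Appendix C: Proof of Theorem 3

Let $\kappa=N/L$. The DFTs of the signals in $\mathcal M$ are exactly the $L$-periodic conjugate-symmetric sequences. For $1\le j<L/2$, let $\mathcal A_j=\{k:k\equiv\pm j\bmod L\}$. These sets are disjoint, there are at least $L/5$ of them, and each consists of $\kappa$ conjugate pairs.

Let $\mathbb P_0$ be the law of the data when $x=0$ and all $\sigma_k=1$. By (8), $\mathbb E_0\|\widehat x\|^2\le1/20$. Hence some $j$ satisfies

$$\mathbb E_0\sum_{k\in\mathcal A_j}|\widehat X_k|^2\le\frac1{4L}.$$

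Put $s=L^{-\delta/4}$. Define $\mathbb P_1$ by setting $X_k=\sqrt{1-s}$ and $\sigma_k^2=s$ on $\mathcal A_j$, leaving the other frequencies as under $\mathbb P_0$. This signal lies in $\mathcal M$, and

$$\|x\|^2=2\kappa(1-s)\ge2(1-s^\kappa)=2(1-L^{-1/4})\ge1 .$$

The two laws differ in $\kappa$ independent complex Gaussian coordinates, so

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\kappa\big[(1-s)+s-1-\log s\big]=\tfrac14\log L .$$

Let $\mathcal D$ be the event $\sum_{k\in\mathcal A_j}|\widehat X_k|^2\ge\|x\|^2/4$. Markov's inequality gives $\mathbb P_0(\mathcal D)\le1/L$. The data-processing inequality then yields

$$\mathbb P_1(\mathcal D)\log L-\log2\le\tfrac14\log L,$$

so $\mathbb P_1(\mathcal D)\le1/2$ for $L\ge16$. Outside $\mathcal D$ we have $\|\widehat x-x\|\ge\|x\|/2$. Applying (8) under $\mathbb P_1$ gives

$$\frac{\kappa(1-s)}4\le\mathbb E_1\|\widehat x-x\|^2\le2\kappa A\eta s+\frac1{20}.$$

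Since $1/20\le\kappa(1-s)/8$, it follows that $A\eta\ge(s^{-1}-1)/16$. The second inequality of the theorem follows from $e^t-1\ge t$. ∎

## Appendix D: Proof of Theorem 4

Each $\varphi_j$ is odd and nondecreasing, is bounded by $2^j$ in absolute value, and vanishes on $[-2^j,2^j]$. Moreover, $\sum_{j\in\mathbb Z}\varphi_j$ is the identity.

*Step 1: an event depending only on the noise.* Randomize the signs and condition on $W$, as in Appendix A. We continue to write $w$ for the randomized noise. Each sign acts on at most two real coordinates, and $\sum_lP_{il}^2=P_{ii}\le2\delta$. Hoeffding's inequality gives

$$\Pr\big(|(P\varphi_j(w))_i|>\gamma2^j\big)\le2e^{-\gamma^2/(8\delta)}=2N^{-q-4}.$$

As $j$ varies, each $2^{-j}|\varphi_j(w_l)|$ is monotone and takes at most three values. Thus at most $2N+1$ distinct vectors $2^{-j}\varphi_j(w)$ need to be considered. With conditional probability at least $1-N^{-q}$,

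$$P\varphi_j(w)\in\mathcal C_j\quad\text{for all }j\in\mathbb Z.\tag{18}$$

Assume (18) in Steps 2 and 3. Summing over the layers with $2^j<\|w\|_\infty$ gives $\|Pw\|_\infty\le2\gamma\|w\|_\infty$. Since $\gamma\le1/4$ and $z-Pz=w-Pw$,

$$\tfrac12\|w\|_\infty\le\|z-Pz\|_\infty\le\tfrac32\|w\|_\infty .$$

If $z=Pz$, then $w=0$ and the error vanishes. Otherwise $\|w\|_\infty\le2^{j_1}\le6\|w\|_\infty$. With sums taken over the $J$ layers in (14), we can then write

$$w=w^0+\sum_j\varphi_j(w),\qquad w^0\triangleq\Pi_{2^{j_1-J}}(w),\qquad\|w^0\|^2\le36N^{1-2q}\|w\|^2 .$$

*Step 2: the projections.* Let $b=x-u$, and define

$$\alpha_j=\varphi_j(w+b)-\varphi_j(w),\qquad d_j=\operatorname{proj}_{\mathcal C_j}(\varphi_j(w+b))-P\varphi_j(w).$$

By (18), $P\varphi_j(w)$ is the projection of $\varphi_j(w)$ onto $\mathcal C_j$. Firm nonexpansiveness of projections gives $\|d_j\|^2\le\langle\alpha_j,d_j\rangle$. Also $\|d_j\|_\infty\le2\gamma2^j$. Therefore

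$$\|d_j\|^2\le2\langle\alpha_j,d_j\rangle-\|d_j\|^2\le\sum_i\min\{\alpha_{j,i}^2,\ 4\gamma2^j|\alpha_{j,i}|\}.$$

For fixed $i$, the $\alpha_{j,i}$ share the sign of $b_i$, and their sum over $j\in\mathbb Z$ is $b_i$. They vanish unless $2^j<|w_i|+|b_i|$. Hence

$$\sum_j\|d_j\|^2\le\sum_i\Phi_i,\qquad\Phi_i\triangleq\min\{b_i^2,\ 4\gamma|b_i|(|w_i|+|b_i|)\}.$$

Since $x^{(t+1)}-x=Pw^0-\sum_jd_j$,

$$\|x^{(t+1)}-x\|^2\le(J+1)\Big(\|w^0\|^2+\sum_i\Phi_i\Big).\tag{19}$$

*Step 3: the threshold.* Put $r=x-x^{(t)}$, $\lambda=\sqrt\eta/2\le1/2$, and $\rho_i=\min\{|x_i|,2\lambda|w_i|\}$. Coordinate $i$ is retained exactly when $|x_i^{(t)}|>\lambda|w_i+r_i|$.

If it is discarded, then $b_i=x_i$ and $|x_i|\le2|r_i|+\lambda|w_i|$. When $|x_i|\le2\lambda|w_i|$, we have $\Phi_i\le x_i^2=\rho_i^2$. Otherwise $|x_i|\le4|r_i|$ and $|w_i|+|x_i|\le|x_i|/\lambda$, so $\Phi_i\le64(\gamma/\lambda)r_i^2$.

If it is retained, then $b_i=r_i$ and $\lambda|w_i|\le|x_i|+\frac32|r_i|$. It follows that $\lambda(|w_i|+|r_i|)\le\rho_i+2|r_i|$, so $\Phi_i\le(\gamma/\lambda)(2\rho_i^2+10r_i^2)$.

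Because $\gamma/\lambda=1/(128(J+1))$, every case gives $\Phi_i\le\rho_i^2+r_i^2/(2(J+1))$. Substituting in (19),

$$\|x^{(t+1)}-x\|^2\le\tfrac12\|x^{(t)}-x\|^2+(J+1)\Big(\sum_i\rho_i^2+\|w^0\|^2\Big).$$

Since $\|x^{(0)}-x\|\le\|w\|$, induction yields

$$\|x^{(t)}-x\|^2\le2(J+1)\sum_i\rho_i^2+\big(2^{-t}+CN^{1-q}\big)\|w\|^2 .$$

*Step 4: expectations.* Grouping the sine and cosine coordinates of each frequency gives $\sum_i\rho_i^2\le\sum_k\min\{|X_k|^2,\eta|W_k|^2\}$. By concavity, its expectation is at most $\sum_k\min\{|X_k|^2,\eta\sigma_k^2\}$.

If (18) fails and $z=Pz$, the error is $\|w\|$. If it fails and $z\ne Pz$, we still have $2^{j_1}\le4\|w\|$, so (14) gives

$$\|x^{(t)}-x\|\le\|w\|+\sqrt N\gamma2^{j_1}\le2\sqrt N\|w\| .$$

This bound does not depend on the signs, so the failure event contributes at most $4N^{1-q}\mathrm{MSE}_{\rm LS}$. ∎
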